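\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof of #1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{\LARGE\bf A Short Proof of Full Implementation for a\\ Distributed Multicast Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heydaribeni and Anastasopoulos designed a rate allocation mechanism for multicast networks in which agents exchange messages only with their neighbors in a tree. It fully implements the efficient allocation in Nash equilibria, and it is individually rational and weakly budget balanced at equilibrium. Their theorem assumes smooth, increasing, strictly concave valuations, at least two groups on every link, and connectivity conditions on the tree. We give a short proof for the same mechanism under the same assumptions, with smoothness weakened to continuity. After one change of variables, an agent's utility splits into four parts that she can adjust separately. The equilibrium conditions are read off these parts, without a Hessian or a derivative of any valuation.
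\end{abstract}

\begin{keywords}
mechanism design, multicast, full implementation, Nash equilibrium, Lindahl equilibrium
\end{keywords}

\section{Introduction}

In a multicast network, receivers of the same content share the bandwidth of a link, while different groups of receivers compete for it. When the receivers are strategic and the operator does not know their valuations, efficient rates have to be induced by incentives. A mechanism \emph{fully implements} the efficient allocation if its game has a Nash equilibrium (NE) and every NE produces that allocation.

Multicast mechanisms with broadcast messages were studied in \cite{KT,SA}. Heydaribeni and Anastasopoulos \cite{HA} obtained full implementation with a \emph{distributed} mechanism, in which an agent's rate and tax depend only on the messages in her neighborhood. They build on the radial allocation of \cite{SA} and the summary messages of \cite[Ch.~4]{Sinha}. Their later paper \cite{HA2} treats unicast and multicast together. Both papers are based on the Karush--Kuhn--Tucker (KKT) conditions, and we know of no simpler published proof than that of \cite{HA}.

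That proof has seven lemmas. It computes a Hessian, differentiates the utility in each family of auxiliary messages, and verifies feasibility. It then uses three perturbation arguments for the prices, and argues separately for stationarity, individual rationality and existence.

In this paper we reprove the theorem of \cite{HA}, including existence, for the same mechanism. The main observation is that the auxiliary message $a_i^l$ lets an agent change her own price and her group's apparent price independently. In these coordinates her utility is a sum of four separate parts. This shortens the proof in three ways.
(a)~One identity gives both the agreement on link prices and complementary slackness for the links. One explicit deviation gives complementary slackness within groups.
(b)~At a candidate equilibrium, the tax for any deviation is a linear charge plus squares. Existence therefore needs neither a concavity lemma nor a gradient check.
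(c)~Efficiency and individual rationality follow from the same price-taking inequality. The entire strategic analysis fits in one lemma, which uses no property of the valuations.

The other ingredients are known. Identifying NE with Lindahl equilibria is the approach of Hurwicz \cite{Hurwicz} and Walker \cite{Walker}; see \cite{ST} for a network mechanism in that tradition. Lemma~\ref{lem:market} is the usual argument for the welfare theorems, with the standard device of writing a sum of maxima as a family of linear constraints (cf.\ \cite{KT}). Lemma~\ref{lem:cons} reproves the bookkeeping of \cite{HA,Sinha}. The idea that nobody quotes an above-average price at equilibrium appears in \cite{SA,HA}, and we combine it with the maximum principle on a graph. The only result quoted without proof is the Lagrange multiplier theorem, which is used only for existence.

Sections~\ref{sec:model} and~\ref{sec:mech} describe the model and the mechanism. Section~\ref{sec:prop} proves the theorem, Section~\ref{sec:relax} treats the variant of \cite{HA} with a weaker connectivity assumption, and Section~\ref{sec:concl} concludes. The three lemmas are proved in the Appendix.

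\section{Model}\label{sec:model}

A finite set $\cN$ of agents is partitioned into groups, and $k(i)$ is the group of agent $i$. There is a finite set $\cL$ of links with capacities $c^l>0$. Agent $i$ uses a nonempty set $\cL_i\subseteq\cL$. Let $\cN^l$ be the set of users of link $l$, let $\cG_k^l$ be those in group $k$, and let $\cK^l=\{k:\cG_k^l\neq\emptyset\}$. As in \cite{HA}, $|\cK^l|\ge2$ for every $l$. For a rate vector $x\ge0$, put
\[
b_i^l(x)=\max_{j\in\cG_{k(i)}^l}x_j,\qquad
F^l(x)=\sum_{k\in\cK^l}\max_{j\in\cG_k^l}x_j .
\]
Each valuation $v_i:\mathbb{R}_+\to\mathbb{R}$ is continuous, increasing and strictly concave, hence strictly increasing. In \cite{HA} it is also twice continuously differentiable. The welfare problem is
\begin{equation}\label{eq:CP}
\max_{x\ge0}\ \sum_{i\in\cN}v_i(x_i)\quad\text{s.t.}\quad F^l(x)\le c^l\quad\forall l\in\cL .
\end{equation}
Its feasible set is compact and convex, so it has a unique solution $x^*$. Some link is full at $x^*$, since otherwise all rates could be raised.

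\subsection{Optimality Conditions}

Given prices $p_i^l\ge0$ for $i\in\cN$ and $l\in\cL_i$, write $P_i=\sum_{l\in\cL_i}p_i^l$. We call $(x,p)$ a \emph{Lindahl equilibrium} if $x$ is feasible and the following hold.
\begin{itemize}
\item[(a)] Each $x_i$ maximizes $v_i(\xi)-P_i\xi$ over $\xi\ge0$.
\item[(b)] On each link $l$, the sum $\sum_{i\in\cG_k^l}p_i^l$ has the same value $\lambda^l$ for all $k\in\cK^l$, and $\lambda^l(c^l-F^l(x))=0$.
\item[(c)] $p_i^l\,(b_i^l(x)-x_i)=0$ for all $i$ and $l\in\cL_i$.
\end{itemize}
This is a derivative-free form of the conditions in \cite{HA}.

\begin{lemma}[Supporting Prices]\label{lem:market}
A Lindahl equilibrium exists, and every Lindahl equilibrium $(x,p)$ has $x=x^*$.
\end{lemma}

\section{Distributed Mechanism}\label{sec:mech}

This section restates the mechanism of \cite[Sec.~III]{HA}, with its terms regrouped.

\subsection{Message Network}

The agents are the vertices of a tree. The set of neighbors of $i$ is $\cN(i)$, and one neighbor $\Phi(i)$ is fixed for each $i$.

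\begin{assumption}\label{as}
(i) Each $\cN^l$ induces a connected subgraph. (ii) Each nonempty $\cG_k^l$ contains a \emph{leader} $c(k,l)$ who is adjacent to all its other members.
\end{assumption}

Let $\cC_i$ be the set of links on which $i$ is a leader. For $l\in\cL_i$, let $\cH_i^l=\cG_{k(i)}^l\setminus\{i\}$ and $\cN^l(i)=\cN(i)\cap\cN^l$. The latter set is nonempty because $\cN^l$ is connected and has at least two members.

\subsection{Message Components}

The message of agent $i$ is $m_i=(y_i,p_i,a_i,s_i)$. Its \emph{free} components are a demand $y_i\ge0$ and, for each $l\in\cL_i$, a price $p_i^l\ge0$ and a number $a_i^l>0$. The vector $s_i$ consists of the following \emph{proxies}, each of which has a \emph{target}.
\begin{enumerate}
\item For each $j$ with $\Phi(j)=i$: the copies $\tilde y_j$ and $\tilde p_j^l,\tilde a_j^l$ $(l\in\cL_j)$, with targets $y_j$ and $p_j^l,a_j^l$. Thus $\tilde y_i,\tilde p_i^l,\tilde a_i^l$ are quoted by $\Phi(i)$, not by $i$.
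\item For $l\in\cC_i$: the numbers ${}^1z_i^l$ and ${}^2z_i^l$. Their targets ${}^1\bar z_i^l$ and ${}^2\bar z_i^l$ are the largest entry of the list $(\tilde y_i,(y_j)_{j\in\cH_i^l})$ and the number of times it occurs. For $l\in\cL_i\setminus\cC_i$, the symbols ${}^1\bar z_i^l,{}^2\bar z_i^l$ denote the two numbers quoted by the leader $c(k(i),l)$.
\item For $l\in\cL_i$: the share $y_i^l$. Its target $g_i^l$ is $\tilde y_i/{}^2\bar z_i^l$ if $\tilde y_i={}^1\bar z_i^l$, and $0$ otherwise. For $l\notin\cL_i$, put $y_i^l=g_i^l=0$.
\item For $j\in\cN(i)$ and $l\in\cL$: the summary $n_i^{j,l}$, with target
\[
\bar n_i^{j,l}=y_j^l+\sum_{h\in\cN(j)\setminus\{i\}}n_j^{h,l}.
\]
\item For $l\in\cL_i$: the group price $w_i^l$. Its target $\omega_i^l$ is $\tilde p_i^l+\sum_{j\in\cH_i^l}p_j^l$ if $l\in\cC_i$, and $w_{c(k(i),l)}^l$ otherwise.
\end{enumerate}
The copies $\tilde a_j^l$ range over $(0,\infty)$ and all other proxies over $[0,\infty)$. Let $\sigma_i$ be the vector of targets. It is always an admissible value of $s_i$.

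Our $p_i^l$, $a_i^l$, $\tilde y_i$, $\tilde p_i^l$, $\tilde a_i^l$ are written ${}^1p_i^l$, ${}^1a_i^l$, $q_{\Phi(i)}^i$, ${}^2p_{\Phi(i)}^{i,l}$, ${}^2a_{\Phi(i)}^{i,l}$ in \cite{HA}.

\subsection{Allocation Functions}

Agent $i$ receives $\hat x_i(m)=r_iy_i$, where
\[
r_i=\min_{l\in\cL}\frac{c^l}{f_i^l},\qquad
f_i^l=g_i^l+\sum_{j\in\cN(i)}\bar n_i^{j,l}.
\]
Zero denominators are not discussed in \cite{HA}. We omit links with $f_i^l=0$ from the minimum and set $r_i=1$ if no link remains. We also set $g_i^l=0$ if ${}^2\bar z_i^l=0$. Hence $0<r_i<\infty$. The proof works equally well with any positive default for $r_i$ and any nonnegative default for $g_i^l$.

\subsection{Tax Functions}

For $l\in\cL_i$, let $\bar w_{-i}^l$ be the average of $w_j^l$ over $j\in\cN^l(i)$, and define
\begin{subequations}\label{eq:coef}
\begin{align}
e_i^l&=\omega_i^l+(p_i^l-\tilde p_i^l)+(a_i^l-\tilde a_i^l)-\bar w_{-i}^l,\\
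\alpha_i^l&=\bar w_{-i}^l\,(c^l-r_if_i^l)^2,\\
\beta_i^l&=\tilde p_i^l\,({}^1\bar z_i^l-\tilde y_i)^2 .
\end{align}
\end{subequations}
With $\tilde P_i=\sum_{l\in\cL_i}\tilde p_i^l$, the tax is
\begin{equation}\label{eq:tax}
\begin{aligned}
\hat t_i(m)={}&\|s_i-\sigma_i\|^2+\tilde P_i\,\hat x_i(m)\\
&+\sum_{l\in\cL_i}\big((e_i^l)^2+\alpha_i^le_i^l\big)
+\sum_{l\in\cL_i}\beta_i^l(p_i^l-\tilde p_i^l).
\end{aligned}
\end{equation}
This is the total tax of \cite[(7a)--(7f)]{HA}. Each proxy contributes exactly one squared error there, and $e_i^l$ is the quantity $\hat w_i^l-\bar w_{-i}^l$ of that paper, for leaders and non-leaders alike. The game $\mathfrak G$ has utilities $\hat u_i(m)=v_i(\hat x_i(m))-\hat t_i(m)$. As in \cite{HA}, equilibria are in pure strategies.

\section{Mechanism Properties}\label{sec:prop}

\begin{theorem}[Heydaribeni and Anastasopoulos]\label{thm}
In the model of Section~\ref{sec:model} and under Assumption~\ref{as}, the game $\mathfrak G$ has an NE. Every NE $m$ is efficient, individually rational and weakly budget balanced:
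\[
\hat x(m)=x^*,\qquad \hat u_i(m)\ge v_i(0)\ \ \forall i,\qquad \sum_{i\in\cN}\hat t_i(m)\ge0 .
\]
\end{theorem}

We need two more lemmas. Call a profile \emph{consistent} if $s_i=\sigma_i$ for every $i$. The first lemma describes such profiles and involves no incentives.

\begin{lemma}[Consistency]\label{lem:cons}
Every choice of the free components $(y,p,a)$ extends to exactly one consistent profile. In this profile $f_i^l=F^l(y)$ for all $i$ and $l$, and
\[
{}^1\bar z_i^l=b_i^l(y),\qquad w_i^l=\sum_{j\in\cG_{k(i)}^l}p_j^l\qquad(l\in\cL_i).
\]
All $r_i$ have the same value $r>0$, and the allocation $x=ry$ is feasible.
\end{lemma}

At a consistent profile, \eqref{eq:coef} therefore reads
\begin{equation}\label{eq:red}
\begin{gathered}
e_i^l=w_i^l-\bar w_{-i}^l,\qquad
\alpha_i^l=\bar w_{-i}^l\,(c^l-F^l(x))^2,\\
\beta_i^l=p_i^l\,(b_i^l(x)-x_i)^2/r^2 .
\end{gathered}
\end{equation}

\begin{lemma}[Equilibria]\label{lem:NE}
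A profile $m$ is an NE if and only if it is consistent and $(\hat x(m),p)$ is a Lindahl equilibrium. In that case $\hat t_i(m)=P_i\,\hat x_i(m)$ for every $i$.
\end{lemma}

The four parts of \eqref{eq:tax} enforce, in order, consistency and conditions (a), (b) and (c).

\begin{pf}{Theorem~\ref{thm}}
Let $m$ be an NE. By Lemmas~\ref{lem:NE} and~\ref{lem:market}, $\hat x(m)=x^*$ and $\hat t_i(m)=P_ix_i^*\ge0$. Taking $\xi=0$ in (a) gives $\hat u_i(m)\ge v_i(0)$.

For existence, take a Lindahl equilibrium $(x^*,p)$ from Lemma~\ref{lem:market}. Let $m$ be the consistent profile with $y=x^*$, these prices, and all $a_i^l=1$. Since $x^*$ is feasible and fills some link, $r=1$ and $\hat x(m)=x^*$. By Lemma~\ref{lem:NE}, $m$ is an NE.
\end{pf}

Neither default value of Section~\ref{sec:mech} is used at an NE, because there ${}^2\bar z_i^l\ge1$ and $y=x^*/r\neq0$.

Lemma~2 of \cite{HA} asserts that $\hat u_i$ is strictly concave in $m_i$. By \eqref{eq:tax}, it is concave, which is what the argument there needs, but it is affine along the lines on which only $p_i^l$ and $a_i^l$ vary and their sum is fixed. Our proof of (c) moves along exactly these lines.

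\section{Relaxing the Connectivity Assumption}\label{sec:relax}

Section~V of \cite{HA} modifies the mechanism so as to drop Assumption~\ref{as}(i), and states without a detailed proof that the conclusions persist. Our argument covers this variant as well.

Let $\cN_l$ be the vertex set of the smallest subtree containing $\cN^l$, and take the averages $\bar w_{-i}^l$ over neighbors in $\cN_l$. Each \emph{relay} $i\in\cN_l\setminus\cN^l$ quotes an additional free component $w_i^l\ge0$. She pays the additional tax $(e_i^l)^2+\alpha_i^le_i^l$, where $e_i^l=w_i^l-\bar w_{-i}^l$ and $\alpha_i^l$ is as in \eqref{eq:coef}.

Lemmas~\ref{lem:market} and~\ref{lem:cons} are unaffected. At an NE every relay has $e_i^l\le0$, since otherwise she would save by quoting $\bar w_{-i}^l$. The maximum principle in Step~3 of the proof of Lemma~\ref{lem:NE} then applies on $\cN_l$. It shows that all its members quote the same $\lambda^l$, and (b) follows from the users of $l$ as before. Conversely, at a consistent profile where (b) holds and the relays quote $\lambda^l$, formula \eqref{eq:red} gives $e_i^l=\alpha_i^l=0$ throughout $\cN_l$. So Lemma~\ref{lem:NE} holds with the added condition that relays quote $\lambda^l$. Theorem~\ref{thm} follows for the variant, with only part (ii) of Assumption~\ref{as}.

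\section{Conclusion}\label{sec:concl}

Once the tax of \cite{HA} is written in the form \eqref{eq:tax}, its Nash equilibria can be identified directly with Lindahl equilibria, and the theorem follows. The assumptions on the valuations serve only for the existence of an equilibrium and the existence and uniqueness of $x^*$. Under the same network assumptions and conventions, but with arbitrary functions $v_i:\mathbb{R}_+\to\mathbb{R}$, the proof still shows that any NE maximizes welfare and is individually rational and weakly budget balanced.

\begin{thebibliography}{9}
\bibitem{KT} A. Kakhbod and D. Teneketzis, ``An efficient game form for multi-rate multicast service provisioning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, no.~11, 2012; correction in vol.~31, no.~7, pp.~1355--1356, 2013.
\bibitem{SA} A. Sinha and A. Anastasopoulos, ``Mechanism design for resource allocation in networks with intergroup competition and intragroup sharing,'' \emph{IEEE Trans. Control Netw. Syst.}, 2017; arXiv:1307.2569.
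\bibitem{HA} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for multicast transmission,'' arXiv:1803.08111, 2018.
\bibitem{Sinha} A. Sinha, ``Mechanism design with allocative, informational and learning constraints,'' Ph.D. dissertation, University of Michigan, 2017.
\bibitem{HA2} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.
\bibitem{Hurwicz} L. Hurwicz, ``Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points,'' \emph{Rev. Econ. Stud.}, vol.~46, no.~2, pp.~217--225, 1979.
\bibitem{Walker} M. Walker, ``A simple incentive compatible scheme for attaining Lindahl allocations,'' \emph{Econometrica}, vol.~49, no.~1, pp.~65--71, 1981.
\bibitem{ST} S. Sharma and D. Teneketzis, ``Local public good provisioning in networks: A Nash implementation mechanism,'' arXiv:1208.0400, 2012.
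\bibitem{Lu} D. G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\end{thebibliography}

\section{Appendix}

We use the Lagrange multiplier theorem \cite[Sec.~8.3, Thm.~1]{Lu} in the following form, in which the origin is a strictly feasible point.

\begin{fact}\label{fact}
Let $V:\mathbb{R}_+^N\to\mathbb{R}$ be concave, let $A$ be a matrix, and let $d$ be a vector with positive entries. If $x^*$ maximizes $V$ on $\{x\ge0:Ax\le d\}$, then there is $\nu\ge0$ such that $x^*$ maximizes $V(x)-\nu^\top Ax$ on $\mathbb{R}_+^N$ and $\nu^\top(d-Ax^*)=0$.
\end{fact}

\begin{pf}{Lemma~\ref{lem:market}}
Let $(x,p)$ be a Lindahl equilibrium. Every feasible $x'$ satisfies
\[
\sum_iP_ix_i'\le\sum_l\lambda^lF^l(x')\le\sum_l\lambda^lc^l ,
\]
and for $x'=x$ both inequalities are equalities, by (c) and (b). Summing (a) over the agents gives
\[
\sum_i\big(v_i(x_i)-v_i(x_i')\big)\ge\sum_iP_i(x_i-x_i')\ge0 .
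\]
Hence $x=x^*$.

For existence, write $F^l(x)\le c^l$ as the family of constraints $\sum_{i\in S}x_i\le c^l$, where $S$ consists of one agent from each $\cG_k^l$, $k\in\cK^l$. Let $\nu_S^l$ be their multipliers from Fact~\ref{fact}, and put $p_i^l=\sum_{S\ni i}\nu_S^l$. Then $x^*$ maximizes $\sum_i(v_i(x_i)-P_ix_i)$ over $x\ge0$, which is (a). Each $S$ meets each group on $l$ once, so the prices of each such group sum to $\lambda^l=\sum_S\nu_S^l$. If $\nu_S^l>0$, then
\[
c^l=\sum_{i\in S}x_i^*\le F^l(x^*)\le c^l .
\]
So link $l$ is full and $x_i^*=b_i^l(x^*)$ for every $i\in S$. This gives (b) and (c).
\end{pf}

\begin{pf}{Lemma~\ref{lem:cons}}
We solve the equations ``proxy $=$ target'' in the order listed. Item~1 fixes the copies. Item~2 then makes ${}^1\bar z_i^l$ the largest demand in $\cG_{k(i)}^l$, and ${}^2\bar z_i^l$ the number of members attaining it. Item~3 divides that demand equally among these members, so $\sum_{h\in\cN}y_h^l=F^l(y)$.

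For item~4, let $T_{ij}$ be the component containing $j$ when the edge $ij$ is deleted from the tree. It is the disjoint union of $\{j\}$ and the sets $T_{jh}$ with $h\in\cN(j)\setminus\{i\}$. By induction on $|T_{ij}|$, the unique solution is $n_i^{j,l}=\sum_{h\in T_{ij}}y_h^l$. The sets $T_{ij}$ with $j\in\cN(i)$ partition $\cN\setminus\{i\}$, so $f_i^l=F^l(y)$.

Item~5 gives the stated $w_i^l$, first for leaders and then for the others. Finally, $r_i=r$ does not depend on $i$, and $F^l(ry)=rF^l(y)\le c^l$ by the definition of $r$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:NE}}
By their definitions, $\sigma_i$, $r_i$, $\tilde p_i^l$, $\alpha_i^l$ and $\beta_i^l$ depend only on the messages of agents other than $i$. So does $e_i^l-(p_i^l+a_i^l)$. Agent $i$ therefore affects the four parts of \eqref{eq:tax} only through
\[
s_i,\qquad y_i,\qquad p_i+a_i,\qquad p_i,
\]
respectively, and her valuation only through $y_i$. Let $m$ be an NE and $x=\hat x(m)$. We vary these four quantities one at a time.

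\emph{Step 1.} Agent $i$ can choose $s_i=\sigma_i$. Hence $m$ is consistent. By Lemma~\ref{lem:cons}, $x$ is feasible and \eqref{eq:red} holds.

\emph{Step 2.} Through $y_i$ she can obtain any rate $\xi\ge0$ at the unit price $\tilde P_i=P_i$. This gives (a).

\emph{Step 3.} Since $a_i^l$ ranges over an open interval, she can move $e_i^l$ slightly in either direction. Thus $e_i^l$ is the vertex of the parabola $e^2+\alpha_i^le$, that is,
\begin{equation}\label{eq:key}
w_i^l-\bar w_{-i}^l=-\alpha_i^l/2\le0 .
\end{equation}
So if $w_i^l$ is maximal over $\cN^l$, all agents in $\cN^l(i)$ quote that same value. Since $\cN^l$ is connected, all its members quote one value $\lambda^l$. By Lemma~\ref{lem:cons}, this is the price sum of every group on $l$. Now \eqref{eq:key} reads $0=\alpha_i^l=\lambda^l(c^l-F^l(x))^2$. This gives (b).

\emph{Step 4.} Replacing $(p_i^l,a_i^l)$ by $(0,\,p_i^l+a_i^l)$ lowers her tax by
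\[
\beta_i^lp_i^l=\big(p_i^l\,(b_i^l(x)-x_i)/r\big)^2 .
\]
This amount must be zero, which gives (c).

Conversely, let $m$ be consistent, and let $(x,p)$ be a Lindahl equilibrium with $x=\hat x(m)$. By Lemma~\ref{lem:cons}, (b), (c) and \eqref{eq:red}, we have $e_i^l=\alpha_i^l=\beta_i^l=0$. Hence $\hat t_i(m)=P_ix_i$. The coefficients $\alpha_i^l$ and $\beta_i^l$ remain zero when $i$ deviates. A deviation that gives her the rate $\xi$ therefore costs $P_i\xi$ plus a sum of squares, and by (a) it is not profitable.
\end{pf}

\end{document}
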